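# When Does Learning of Price and Slope Settle Down?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Producers with convex costs average the prices and demand slopes they have seen, and respond optimally to these averages, as proposed by Flåm and Sandsmark. We ask which demand curves make this scheme converge whoever the producers are. Let expected inverse demand $P$ be twice continuously differentiable with $P'<0$, put $\kappa=-P''/P'$, and let beliefs range over a compact set with negative slopes. If $\max\{\kappa,0\}$ is single-peaked, beliefs converge almost surely in every industry that has no continuum of steady states. No bound on $\kappa$ is needed. If instead $\kappa$ has a positive, strict local minimum, then, after a horizontal shift of demand, learning with small weights cycles in some industry that has concave profits and a unique Cournot equilibrium. For analytic demand with $\{P''>0\}$ an interval, single-peakedness is therefore necessary and sufficient for convergence under all shifts and in all such industries.

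Key words: Cournot oligopoly, learning, demand curvature, periodic orbits, stochastic approximation.
JEL classification: C62, C72, D83, L13.

## 1. INTRODUCTION

A finite set $I$ of firms supply one market. None of them knows the expected inverse demand curve $P$. Flåm and Sandsmark (2000) let them manage with a shared belief $p=(x,s)$, where $x$ is the anticipated price and $-s<0$ the anticipated slope of demand.[^1] Firm $i$, having convex cost $c_i$, produces the quantity $q_i=q_i(p)$ that solves

$$x-sq_i\in\partial c_i(q_i).\tag{1}$$

The total $Q(p):=\sum_i q_i(p)$ is sold, the firms make a noisy observation of

$$f(p):=\big[P(Q(p)),\,-P'(Q(p))\big],\tag{2}$$

and they average it into their belief. Since no firm knows its rivals, one would like a guarantee that does not refer to them. *Which demand curves are learned in this way by every industry?*

Flåm and Sandsmark obtain convergence when $\operatorname{div}f<2$. For smooth costs and interior outputs,

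$$\operatorname{div}f=\sum_{i\in I}\frac{P'+q_iP''}{s+c_i''}.$$

So concave demand is safe. Under convex demand, however, their condition involves the number, sizes and costs of the firms. It rests on contraction of area, as do related results of Corchón and Mas-Colell (1996) and Benaïm and Hirsch (1999).

Other adjustment processes have been studied at greater length. Their convergence usually derives from monotone best replies (Thorlund-Petersen, 1990; Kukushkin, 2004; Dubey et al., 2006) or from social concavity (Even-Dar et al., 2009). The most general results we know of are those of Ghosh (2026) on continuous best-reply dynamics. For aggregative games he requires replies whose slopes are at least $-1$, and which either grow at most in proportion to the rivals' total or obey an upper slope bound of order $1/|I|$. This covers isoelastic demand with sufficiently many firms. He also constructs games in which a unique, locally stable equilibrium coexists with a cycle.

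These conditions limit the sign or the strength of strategic effects. We show that the price-slope scheme needs no such limits. What matters is the shape of the curvature index

$$\kappa(Q):=-\frac{P''(Q)}{P'(Q)}.$$

Call a function on an interval *single-peaked* if it is quasi-concave. Monotone functions qualify. Our results are as follows.

- If $\kappa^+:=\max\{\kappa,0\}$ is single-peaked, learning converges in every industry without a continuum of steady states (Theorem 1). Costs may have kinks, equilibria may be multiple, and best-reply dynamics may be unstable.
- If $\kappa$ has a positive, strict local minimum, however shallow, then learning with small weights cycles in a suitable industry, once a block of inelastic demand is added (Theorem 2). That industry has many firms, some of them with a positive minimal output.

For analytic demand that is strictly convex on just one interval, the two theorems settle the question up to horizontal shifts of demand.

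Both proofs start from the same fact. All values of $f$ lie on one planar curve, determined by demand alone, and $\kappa$ is the slope of that curve. Beliefs pursue a target which moves along it. We compare their limit set with the tangents of the curve, and make no use of area.

Section 2 sets out the scheme and proves convergence. Section 3 constructs the cycles. Section 4 contains examples, and Section 5 treats other games.

## 2. CONVERGENCE OF BELIEFS

The following assumptions stand throughout. Each $c_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, with effective domain in $[0,\infty)$. So (1) has a unique solution when $s>0$. The curve $P$ is $C^2$, with $P'<0$, on an open interval $J$. Beliefs and observations belong to a compact convex set $\mathbb P\subset\mathbb R\times(0,\infty)$ such that $Q(\mathbb P)\subset J$ and $f(\mathbb P)\subset\mathbb P$. From a given $p^0\in\mathbb P$, beliefs evolve by

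$$p^{t+1}=(1-\lambda_t)p^t+\lambda_t\hat p^t,\tag{3}$$

where the observation $\hat p^t\in\mathbb P$ has conditional mean $f(p^t)$ given the past. The weights $\lambda_t\in[0,1]$ are deterministic, with $\sum\lambda_t=\infty$ and $\sum\lambda_t^2<\infty$.

A *steady state* is a fixed point of $f$. There, (1) is the true first-order condition of firm $i$. So a steady state yields a Cournot-Nash equilibrium whenever expected profits are concave in own output.

Define the *target price* $T$ and a $C^1$ function $g$ by

$$T(p):=P(Q(p)),\qquad g(P(Q)):=-P'(Q).$$

Then $f=(T,g(T))$ and $g'(P(Q))=\kappa(Q)$. The mean dynamics of (3) is

$$\dot x=T(x,s)-x,\qquad \dot s=g(T(x,s))-s.\tag{4}$$

We need only one property of the supply side. Let $q$ and $q'$ solve (1) at $p=(x,s)$ and $p'=(x',s')$. If $q>q'$, monotonicity of $\partial c_i$ gives $s(q-q')\le(x-x')+q'(s'-s)$. Here $q'\ge0$ is bounded on $\mathbb P$, and $s$ is bounded away from zero. Summing over firms, we find $K>0$ such that

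$$T(p')-T(p)\le K\big[(x-x')^++(s'-s)^+\big]\quad\text{for all }p,p'\in\mathbb P.\tag{5}$$

Thus $T$ is Lipschitz, nonincreasing in $x$ and nondecreasing in $s$. After a Lipschitz extension to the plane, (4) generates a flow $\Phi$ under which $\mathbb P$ is forward invariant.

A *trap* in a compact invariant set $L$ is a nonempty, relatively open, proper subset $U$ with $\Phi_1(\operatorname{cl}U)\subset U$. Call a set *trap-free* if it is nonempty, compact, connected and invariant, and has no trap. We use the following consequence of the limit set theorem of stochastic approximation (Benaïm, 1996, Theorem 1.2; Benaïm, 1999, Sections 4 and 5):

*The set of limit points of (3) is almost surely trap-free. The $\omega$-limit set of every orbit of (4) in $\mathbb P$ is trap-free.*

**Theorem 1.** (Convergence under single-peaked curvature) *Suppose $\kappa^+$ is single-peaked on $Q(\mathbb P)$, and the set of steady-state prices contains no interval of positive length. Then, for every $p^0\in\mathbb P$, beliefs converge almost surely to a steady state. If expected profits are concave in own output, outputs converge almost surely to a Cournot-Nash equilibrium.*

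**Proof.** It suffices to show that every trap-free set $L\subset\mathbb P$ is a single point.

Restrict $g$ to the compact interval $T(\mathbb P)$, and continue it to $\mathbb R$ along its end tangents. Then $g$ is $C^1$, $g'$ attains a maximum, and $(g')^+$ is single-peaked. We use only these properties, inequality (5), the inclusion $f(\mathbb P)\subset\mathbb P$, and the hypothesis on steady states. All of them survive the *reflection* that replaces $\mathbb P$, $T(p)$, $g(x)$ by $-\mathbb P$, $-T(-p)$, $-g(-x)$.

*Step 1: Preliminaries.* Let $[x_1,x_2]$ be the range of $x$ on $L$. By invariance, an affine function has zero time derivative wherever it attains an extremum on $L$. Hence:

(a) $T=x$ at all points of $L$ over $x_1$ or $x_2$, and the extreme values of $s$ on $L$ are values of $g\circ T$ on $L$.

Call a point of $L$ a *top point* if no point of $L$ lies vertically above it. Then:

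(b) $T\ge x$ at every top point.

Over $x_1$ and $x_2$ this follows from (a). If it failed over some $z\in(x_1,x_2)$, then (5) would give $\dot x<0$ on all of $L\cap\{x=z\}$, making $L\cap\{x<z\}$ a trap.

By (a) and connectedness, $[x_1,x_2]\subset T(L)$. So $(x,g(x))\in\mathbb P$ for $x\in[x_1,x_2]$. On $L$ put

$$y:=s-g(x),\qquad v:=T(x,s)-x,\qquad e(x):=T(x,g(x))-x.$$

Steady states are the points where $v=y=0$. By (4) and (5),

$$\dot x=v,\qquad \dot y=-y+R,\qquad |v-e(x)|\le K|y|,\tag{6}$$

where $R:=g(x+v)-g(x)-g'(x)v$ is $o(|v|)$, uniformly in $x$.

*Step 2: If $L$ contains a steady state $(x^*,s^*)$ with $g'(x^*)\le0$, then $L$ is that point.*

For $x$ near $x^*$ we have $[g(x)-s^*]\operatorname{sgn}(x-x^*)\le|x-x^*|/(2K)$. So (5) gives

$$e(x)\operatorname{sgn}(x-x^*)\le-\tfrac12|x-x^*|.$$

Let $V:=|x-x^*|+3K|y|$, and note that $v=O(V)$. By (6), along orbits in $L$,

$$\dot V\le-\tfrac12|x-x^*|-2K|y|+3K|R|\le-\tfrac14V$$

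at almost all times when $V$ is small. As $L$ has no trap, $L\subset\{V<\eta\}$ for every small $\eta>0$.

*Step 3: Let $M\subset\mathbb P$ be trap-free, and put $T_1:=\min_MT$. If $g(T_1)\ge\max_Ms$, then $M$ contains a steady state with price $T_1$.*

Facts (a) and (b) apply to $M$. Among the minimizers of $T$ on $M$, choose $p=(x,s)$ with $s$ least. By (a), $x\ge\min_Mx\ge T_1$.

Suppose $s<g(T_1)$. Then $\dot s>0$ at $p$, so a point $p'$ slightly earlier on the orbit has $s'<s$. It also has $x'\ge x$, because either $\dot x=T_1-x<0$ at $p$, or $x=\min_Mx$. By (5), $T(p')\le T_1$, contrary to the choice of $p$.

Therefore $s=g(T_1)=\max_Ms$. So $p$ is a top point, and (b) yields $x=T_1$.

*Step 4: If $L$ is not a single point, then $g'>0$ on $[x_1,x_2]$.*

If $g$ were nonincreasing, then by (a) Step 3 would apply to $L$, and Step 2 would make $L$ a point. So $\{g'>0\}$ is a nonempty interval $(a,b)$, possibly unbounded. Suppose $x_2\ge b$.

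We first show that $s\le g(b)$ on $L$. Note that $g\le g(b)$ to the right of $a$. If $\max_Ls>g(b)$, then (a) gives $\max_Ls=g(z)$ for some $z\in T(L)$ with $z<a$. Hence $T_1:=\min_LT<a$ and $g(T_1)\ge\max_Ls$. Steps 3 and 2 again make $L$ a point.

Now follow an orbit from a point of $L$ over $x_2$, and let $d:=b-\min\{x,T\}$. Initially $d\le0$, by (a). Consider a time at which $d>0$. If $x<T$, then $\dot d=-\dot x<0$. If $T\le x$, then $\dot x\le0$, with equality when $T=x$, and

$$\dot s\ge g(b-d)-g(b)\ge-d\max|g'|.$$

By (5), the upper right derivative of $d$ is then at most $Kd\max|g'|$. Gronwall's inequality shows that $d$ never becomes positive.

Thus $T\ge b$ on the $\omega$-limit set $M\subset L$ of this orbit. Since $g$ is nonincreasing on $[b,\infty)$, fact (a) shows that Step 3 applies to $M$. It gives a steady state with price at least $b$, and Step 2 makes $L$ a point. This contradiction proves $x_2<b$. By reflection, $x_1>a$.

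*Step 5: Near one of its ends, $L$ lies weakly below the graph of $g$.*

Assume from now on that $L$ is not a single point. Then $x_1<x_2$, by (a). Let $x_0$ maximize $g'$ on $\mathbb R$. If $x_0\le x_1$, then $g'(x_2)\le g'(x_1)$; if $x_0\ge x_2$, the reverse inequality holds. So, reflecting if necessary, we may suppose that

$$x_0<x_2\quad\text{and}\quad g'(x_2)\le g'(x_1).$$

Let $\ell_z$ be the tangent of $g$ at $z$. We claim that for some $z_0\in(x_1,x_2)$,

$$g\le\ell_z\ \text{ on }[x_1,\infty)\quad\text{for all }z\in[z_0,x_2].\tag{7}$$

Put $\bar x:=\max\{x_0,x_1\}$ and take $z\in[\bar x,x_2]$. Then $g'\ge g'(z)>0$ on $[\bar x,z]$, and $g'\le g'(z)$ on $[z,\infty)$. So $g\le\ell_z$ on $[\bar x,\infty)$. Since $g$ is convex on $[x_1,\bar x]$, it remains to check that

$$\ell_z(x_1)-g(x_1)=\int_{x_1}^z[g'(u)-g'(z)]\,du\ge0.$$

If $g'$ is constant on $[x_1,x_2]$, the integral vanishes. Otherwise it is positive at $z=x_2$, because $g'\ge g'(x_2)$ on $[x_1,x_2]$. It then stays positive for nearby $z$. This proves (7).

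Fix $z\in[z_0,x_2]$ and maximize $s-\ell_z(x)$ over $L$. A maximizer is a top point, so $T\ge x\ge x_1$ there. The time derivative of $s-\ell_z(x)$ vanishes at that point, which means

$$s-\ell_z(x)=g(T)-\ell_z(T)\le0.$$

Hence $L$ lies weakly below $\ell_z$. It follows that $y\le0$ on $L':=L\cap\{x\ge z_0\}$. Comparing $(x,g(x))$ with the top point over $x$, we also get $e(x)\ge0$ on $[z_0,x_2]$, from (5) and (b).

*Step 6: That end contains a trap.*

On $L'$, (6) now gives $v\ge-K|y|$, whence $v\ge|v|-2K|y|$. By (a) and compactness, $v$ is uniformly small on $L'$ when $z_0$ is near $x_2$. Increase $z_0$ so that $3K|R|\le|v|/2$ on $L'$. The function $W:=x+3Ky$ then satisfies

$$W\le x,\qquad \dot W=v+3K|y|+3KR\ge\tfrac12|v|+K|y|\quad\text{on }L'.\tag{8}$$

Let $p$ be the lowest point of $L$ over $x_2$. If $y<0$ at $p$, then $\dot s>0$ there. So, just before reaching $p$, the orbit has smaller $s$, and therefore $x<x_2$. On that stretch (5) gives $\dot x\le(K+1)(x_2-x)$, so that $x_2$ cannot be reached in finite time. Thus $y=0$ at $p$, and $W(p)=x_2$.

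Choose $w\in(z_0,x_2)$ that is not a steady-state price, and let $U:=L'\cap\{W>w\}$. This set contains $p$. By (8) its closure lies in $\{x\ge w\}$, so $U$ is a relatively open, proper subset of $L$. On its relative boundary, $W=w$. There $\dot W>0$, since otherwise (8) would produce a steady state with price $w$. So $U$ is a trap, which is the final contradiction. □

**Corollary 1.** (Familiar demand curves) *The curvature condition of Theorem 1 holds in each of the following cases, and for all translates of these curves:*

*(i) $P$ is concave;*

*(ii) $P(Q)$ has the form $A+BQ^\gamma$, $A+B\ln Q$ or $A+Be^{\gamma Q}$;*

*(iii) the density $-D'$ of consumers' valuations is log-concave, where $D:=P^{-1}$.*

**Proof.** In case (i), $\kappa^+=0$. In case (ii), $\kappa$ equals $(1-\gamma)/Q$, $1/Q$ or $-\gamma$. In case (iii), $g=-1/D'$ is convex, so $g'$ is monotone. □

Case (i) recovers the corollary of Flåm and Sandsmark for $P'<0$, without smoothness of costs.

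## 3. CYCLES

We turn to the converse. Replacing $P$ by $P(\cdot-C)$ adds $C$ units of inelastic demand. It changes neither $g$ nor the shape of $\kappa$.

**Theorem 2.** (A dip in curvature permits cycles) *Suppose $\kappa$ has a strict local minimum at $Q^*\in J$, with $\kappa(Q^*)>0$. Put $p^*:=(P(Q^*),-P'(Q^*))$. Let $\mathbb P\subset\mathbb R\times(0,\infty)$ be compact and convex, and let $N\subset\mathbb P$ be a neighborhood of $p^*$ in the plane. Then there exist $C>0$ and a finite industry that meets the standing assumptions under demand $P(\cdot-C)$, such that:*

*(i) Every expected profit is strictly concave in own output. There is exactly one Cournot-Nash equilibrium and one steady state. The latter is locally asymptotically stable for (4).*

*(ii) Every orbit of (4) that starts in $\mathbb P\setminus N$ has a nonconstant periodic orbit as its $\omega$-limit set.*

*(iii) For every $p^0\in\mathbb P\setminus N$, the probability that beliefs or total output converge is at most $K_0\sum_t\lambda_t^2$. The constant $K_0$ does not depend on $p^0$, the weights or the noise.*

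For instance, with $\lambda_t=1/(t+t_0+1)$ the bound is at most $K_0/t_0$. Without noise, convergence then fails as soon as $t_0>K_0$.

**Proof.** We design a supply function under which a small hexagon around $p^*$ cannot be entered. Then we approximate that function by an industry.

*Step 1: Coordinates.* Write $p^*=(x^*,s^*)$ and $m:=\kappa(Q^*)$. Choose $\delta>0$ so small that $J_0:=[Q^*-10\delta,Q^*+10\delta]$ lies in $J$, that $\kappa>m$ on $J_0\setminus\{Q^*\}$, and that $(P,-P')$ maps $J_0$ into $\mathbb P$. For $|Z|\le10$ put

$$\alpha(Z):=P(Q^*-\delta Z)-x^*,\qquad\beta(Z):=g(x^*+\alpha(Z))-s^*-m\alpha(Z).$$

Both functions are strictly increasing and vanish at $0$. Moreover $\alpha'(0)=s^*\delta$ and $\beta'(0)=0$. Fix $\varepsilon\in(0,m)$ with $|\beta(\pm1)|\ge4\varepsilon|\alpha(\pm1)|$. For a small $\zeta\in(0,1)$ let $r:=s^*\delta\zeta/3$, so that

$$\alpha(\pm\zeta)/r\to\pm3\quad\text{and}\quad\beta(\pm\zeta)/r\to0\quad\text{as }\zeta\to0.\tag{9}$$

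We use the affine coordinates

$$X:=\frac{x-x^*}{r},\qquad Y:=\frac{s-s^*-m(x-x^*)}{\varepsilon r}.$$

Let $\phi(u):=\max\{-5,\min\{5,u\}\}$. Let $\psi$ be the odd function that interpolates linearly between $(0,0)$, $(1,4)$, $(3,4)$ and $(4,5)$, and equals $5$ on $[4,\infty)$. Suppose provisionally that supply is

$$Q(p)=C+Q^*-\delta Z,\qquad Z:=\phi(X+Y)-\psi(X).\tag{10}$$

Under demand $P(\cdot-C)$, system (4) then reads

$$r\dot X=\alpha(Z)-rX,\qquad r\dot Y=\beta(Z)/\varepsilon-rY.$$

*Step 2: The hexagon.* Let

$$H:=\big\{|X|\le2+\zeta,\ \ \min\{3X-1,2\}\le Y\le\max\{3X+1,-2\}\big\}.$$

For small $\zeta$ we have $H\subset N$, and the following estimates hold, the last two by (9).

- On the upper edge $Y=3X+1$, $-1\le X\le2+\zeta$, we have $Z=1$. So
$$r(\dot Y-3\dot X)=\beta(1)/\varepsilon-3\alpha(1)-r\ge\alpha(1)-r>0.$$
- On the lower edge $Y=2$, $1\le X\le2+\zeta$, we have $Z=X-2\le\zeta$. So $r\dot Y\le\beta(\zeta)/\varepsilon-2r<0$.
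- On the right edge $X=2+\zeta$, where $Y\ge2$, we have $Z\ge\zeta$. So $r\dot X\ge\alpha(\zeta)-(2+\zeta)r>0$.

Since $Z$ is odd, the same estimates with reversed signs hold on the three opposite edges. Thus the field points strictly outward along each closed edge of $H$.

Steady states correspond to zeros of $e(x)=T(x,g(x))-x$ on $P(J_0)$. Along the graph of $g$ we have $|Y|\le|X|/5$ for $|X|\le4$, provided $\zeta$ is small. Also $\psi(X)\ge5X/4$ on $[0,4]$, and $\psi=5$ beyond. Hence $ZX\le0$ along the graph. Since $e=\alpha(Z)-rX$ there,

$$e(x^*)=0,\qquad e(x)\operatorname{sgn}(x-x^*)\le-|x-x^*|.\tag{11}$$

The function $e$ is $C^1$ near $x^*$, so $e'(x^*)\le-1$. Now fix $\zeta$.

*Step 3: The industry.* Put $\bar q_0:=0$, $\bar q_1:=1/(m-\varepsilon)$, and

$$h_0(u):=5\delta+\delta\,\psi\Big(\frac{u-x^*}{r}\Big),\qquad h_1(u):=5\delta+\delta\,\phi\Big(\frac{u-x^*+\bar q_1s^*}{\bar q_1\varepsilon r}\Big).$$

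These functions are nondecreasing and Lipschitz, with range $[0,10\delta]$. Substitution gives

$$h_0(x-s\bar q_0)+h_1(x-s\bar q_1)=10\delta-\delta Z.\tag{12}$$

Take $n$ firms of each type $j=0,1$. Let the cost $c_j$ be the convex conjugate of a primitive of $\bar q_j+h_j/n$. Its domain is $[\bar q_j,\bar q_j+10\delta/n]$. Also, $u\in\partial c_j(q)$ if and only if $q=\bar q_j+h_j(u)/n$ (Rockafellar, 1970, Theorem 23.5). So (1) becomes

$$n(q_j-\bar q_j)=h_j(x-sq_j).\tag{13}$$

Set $C:=n\bar q_1+10\delta-Q^*$, which is positive for large $n$. Every feasible total lies in $C+J_0$, so the standing assumptions hold.

Since $|q_j-\bar q_j|\le10\delta/n$, (12) and (13) show that $Q(p)-C\to Q^*-\delta Z$ uniformly on $\mathbb P$ as $n\to\infty$. This is the supply function (10). For $p$ near $p^*$ and $n$ large, $h_j$ is affine at the relevant arguments, with slope $B_j$ say. There (13) gives

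$$n(q_j-\bar q_j)=\frac{h_j(x-s\bar q_j)}{1+B_js/n},$$

so the convergence is $C^1$ near $p^*$.

Take $n$ large. The field still points strictly outward along the edges of $H$. By (11) and the two kinds of convergence, there is exactly one steady state. It lies in the interior of $H$, and $e'<0$ there. At that point the Jacobian of $f$ has rank at most one and trace $e'+1$. So the linearization of (4) has eigenvalues $-1$ and $e'$, which proves stability.

The cost $c_j$ is strongly convex with modulus $n/\operatorname{Lip}(h_j)$. The second derivative of revenue in own output is bounded independently of $n$. So profits are strictly concave for large $n$, and equilibria correspond one-to-one to steady states. This proves (i).

No orbit can enter $H$. An orbit starting outside $H$ therefore has an $\omega$-limit set without steady states. The Poincaré-Bendixson theorem (Hartman, 1964, Chapter VII) gives (ii).

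*Step 4: The stochastic process.* The compact set

$$\{\Phi_\tau(p):1\le\tau\le2,\ p\in\mathbb P\setminus\operatorname{int}H\}$$

has distance $\rho>0$ from $H$. Put $\tau_k:=\sum_{t<k}\lambda_t$ and $S_k:=\sum_{t<k}\lambda_t[\hat p^t-f(p^t)]$. Then

$$p^l-p^k=\sum_{k\le t<l}\lambda_t[f(p^t)-p^t]+S_l-S_k.$$

Suppose all $\lambda_t$ and all $|S_k|$ are at most $\eta$. The discrete Gronwall inequality gives

$$|p^l-\Phi_{\tau_l-\tau_k}(p^k)|\le K_1\eta\quad\text{whenever }k\le l\text{ and }\tau_l-\tau_k\le2,$$

with $K_1$ depending only on $f$ and $\mathbb P$. Fix $\eta<\rho/K_1$. If $p^k\notin H$, choose $l$ with $1\le\tau_l-\tau_k\le2$; then $p^l\notin H$. So beliefs lie outside $H$ infinitely often, and do not tend to the steady state.

Almost surely, beliefs can converge only to a steady state. If total output converges, then $T$ is constant on the limit set, and fact (a) above makes beliefs converge too. So, when all $\lambda_t\le\eta$, Doob's inequality bounds the probability in (iii) by

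$$\Pr\Big\{\sup_k|S_k|>\eta\Big\}\le\eta^{-2}(\operatorname{diam}\mathbb P)^2\sum_t\lambda_t^2.$$

If some $\lambda_t>\eta$, then $\eta^{-2}\sum\lambda_t^2>1$. Hence $K_0:=\eta^{-2}\max\{1,(\operatorname{diam}\mathbb P)^2\}$ will do. □

Marginal costs in this construction may be negative. Adding one large constant to the price and to all marginal costs removes that feature and leaves outputs unchanged.

**Corollary 2.** (Demand curves that every industry learns) *Suppose $P$ is real-analytic on $J$, with $P'<0$, and $\{P''>0\}$ is an interval. Then the following are equivalent:*

*(i) $\kappa^+$ is single-peaked on $J$.*

*(ii) Process (3) converges almost surely, whenever the standing assumptions hold, for every shifted demand $P(\cdot-C)$ and every industry whose steady-state prices contain no interval of positive length.*

**Proof.** Theorem 1 shows that (i) implies (ii). If (i) fails, there are $Q_1<Q_2<Q_3$ with $\kappa^+(Q_2)<\min\{\kappa^+(Q_1),\kappa^+(Q_3)\}$. Then $\kappa$ is positive at $Q_1$ and $Q_3$, and hence between them. Its minimum on $[Q_1,Q_3]$ is attained at an interior point. That point is a strict local minimum because $\kappa$ is analytic and nonconstant. Now apply Theorem 2 with $\sum\lambda_t^2<1/K_0$. □

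## 4. EXAMPLES

**4.1. A market with unstable best replies.** Let $P(Q)=1+e^{4-Q}$. Four firms choose outputs in $[0,2]$, at unit costs $k_1=k_2=1/4$ and $k_3=k_4=7/4$. The second derivative of profit in own output is $e^{4-Q}(q_i-2)\le0$.

In equilibrium, $q_i$ is the projection of $1+(1-k_i)e^{Q-4}$ onto $[0,2]$. These projections sum to $4$ for every $Q$. So the only equilibrium is $(7/4,7/4,1/4,1/4)$. The best reply of firm $i$ has slope $(q_i-1)/(2-q_i)$ there, which is $3$ for the large firms and $-3/7$ for the small ones.

Consider the continuous best-reply dynamics, on profiles where equal firms produce equally. Its linearization is

$$\begin{pmatrix}2&6\\-6/7&-10/7\end{pmatrix}.$$

The trace is $4/7>0$, so the equilibrium is unstable. Yet $\kappa\equiv1$. By Theorem 1, the same firms reach the equilibrium almost surely if they average prices and slopes.

**4.2. Lognormal valuations.** Suppose the logarithm of consumers' valuations is normal with mean $\mu$ and standard deviation $\sigma$. Then $g(x)$ is proportional to $x\exp\{(\ln x-\mu)^2/(2\sigma^2)\}$. With $u:=1+(\ln x-\mu)/\sigma^2$,

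$$g'=\frac{gu}{x},\qquad g''=\frac{g}{x^2}\big(u^2-u+\sigma^{-2}\big).$$

If $\sigma\le2$, then $g'$ is increasing. If $\sigma>2$, the larger root of the quadratic gives a positive, strict local minimum of $g'$. So lognormal demand has property (ii) of Corollary 2 exactly when $\sigma\le2$.

## 5. EXTENSIONS

The proof of Theorem 1 never used the fact that the second parameter is minus the derivative of the first. Consider any game in which player $i$ chooses $q_i\ge0$ and has marginal payoff

$$A(Q)-B(Q)q_i-\partial c_i(q_i),$$

where $A$ and $B$ are $C^1$, with $A'<0<B$. Let the players average their observations of $(A,B)$, under the other assumptions of Section 2. Then $T=A\circ Q$ satisfies (5), and $g=B\circ A^{-1}$. So Theorem 1 holds with $B'/A'$ in place of $\kappa$. More generally, it holds for every system (4) that satisfies (5) and $f(\mathbb P)\subset\mathbb P$, with $g$ of class $C^1$ and $(g')^+$ single-peaked.

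Some cases remain open. The theorems do not decide demand curves whose curvature dips only to nonpositive values or along flat stretches. Nor do we know how few firms suffice for a cycle.

## REFERENCES

[1] Benaïm, M., (1996). A dynamical system approach to stochastic approximations, *SIAM Journal on Control and Optimization* 34, 437-472.

[2] Benaïm, M., (1999). Dynamics of stochastic approximation algorithms, *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709, Springer, Berlin, 1-68.

[3] Benaïm, M. and M. W. Hirsch, (1999). Mixed equilibria and dynamical systems arising from fictitious play in perturbed games, *Games and Economic Behavior* 29, 36-72.

[4] Corchón, L. C. and A. Mas-Colell, (1996). On the stability of best reply and gradient systems with applications to imperfectly competitive models, *Economics Letters* 51, 59-65.

[5] Dubey, P., O. Haimanko, and A. Zapechelnyuk, (2006). Strategic complements and substitutes, and potential games, *Games and Economic Behavior* 54, 77-94.

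[6] Even-Dar, E., Y. Mansour, and U. Nadav, (2009). On the convergence of regret minimization dynamics in concave games, *Proceedings of the 41st ACM Symposium on Theory of Computing*, 523-532.

[7] Flåm, S. D. and M. Sandsmark, (2000). Learning to face stochastic demand, Discussion Paper 2000:18, Norwegian School of Economics and Business Administration.

[8] Ghosh, A., (2026). Continuous best-response dynamics in concave games, arXiv:2612.39751.

[9] Hartman, P., (1964). *Ordinary Differential Equations*, Wiley, New York.

[10] Kukushkin, N. S., (2004). Best response dynamics in finite games with additive aggregation, *Games and Economic Behavior* 48, 94-110.

[11] Murphy, F. H., H. D. Sherali, and A. L. Soyster, (1982). A mathematical programming approach for determining oligopolistic market equilibrium, *Mathematical Programming* 24, 92-106.

[12] Rockafellar, R. T., (1970). *Convex Analysis*, Princeton University Press, Princeton.

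[13] Thorlund-Petersen, L., (1990). Iterative computation of Cournot equilibrium, *Games and Economic Behavior* 2, 61-75.

[^1]: Their pair $(p_1,p_2)$ is our $(x,-s)$. Condition (1) also underlies the equilibrium algorithm of Murphy et al. (1982).
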